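# Nonparametric volatility inference for discretely sampled Lévy-driven processes without scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $X=\int\sigma\,\mathrm dL$, observed at $n$ equidistant times in a fixed interval, where $L$ is an arbitrary Lévy process of unknown law. If $\sigma$ is adapted and $\log\sigma$ lies in a known Hölder ball of order $\beta>0$, a single estimator recovers $\sigma$, up to a constant factor, at the uniform rate $(\log n/N_n)^{\beta/(2\beta+1)}$. The effective sample size $N_n$ is of order $n$ for locally stable $L$. It is at least of order $n/(\log n)^2$ if the activity of $L$ at scale $r$ is bounded below by a power of $1/r$, and at least of order $n^{1-2/\kappa}$ if it is bounded below by $\log^\kappa(1/r)$ with $\kappa>2$. Examples show that none of the three resulting rates can be improved over its class, even for known $L$, and that consistent estimation can be impossible for $\kappa<2$. For smooth deterministic $\sigma$ we also obtain a Bahadur–Kiefer type representation of a smoothed quantile estimator, with a remainder that depends explicitly on $L$. In the stable case, at the usual bandwidth, this remainder is $O_{\mathrm p}(n^{-4/5}\log n)$.

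*JEL classification:* C13, C14

*Keywords:* Bahadur–Kiefer representation; Concentration function; Lévy process; Minimax rate; Spot volatility

## 1. Introduction

Stable laws have served as models for heavy-tailed returns since Mandelbrot (1963). Much of their convenience comes from self-similarity: a change of sampling frequency only rescales the increments. A general Lévy process has no such property, and its increments need not have a limit law under any rescaling.

We study the model
$$X_t=\int_0^t\sigma(s)\,\mathrm dL_s,\qquad 0\le t\le1,\tag{1}$$
observed at $t_i=i/n$, where $L$ is a Lévy process and $\sigma>0$ is the spot volatility. Zhao and Wu (2009) treated (1) for a symmetric stable $L$ of known index and a deterministic $\sigma$ with four bounded derivatives. Their main result on volatility, their Theorem 2, concerns a local median with bandwidth $b_n$. It gives the uniform rate $b_n^2+[\log n/(nb_n)]^{1/2}$ and a linear representation with remainder
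$$b_n^4+[\log n/(nb_n)]^{3/4}+[b_n\log n/n]^{1/2}.\tag{2}$$
Their methods rest on scaling, and they left the extension to other Lévy processes as an open problem.

The related work known to us keeps a stable leading term. Aït-Sahalia and Jacod (2007) estimate a constant $\sigma$ when a stable process is perturbed by a less active one. Locally stable drivers appear in the estimation of integrated scale (see Masuda, 2015), of the activity index (Todorov, 2015) and of the drift (Kulyk and Masuda, 2026). The closest recent paper is Yan et al. (2026), which develops pointwise inference on spot volatility. It allows stochastic volatility and a separate drift, but its driver is symmetric stable. Bull (2014) estimates the rate of a time-changed Lévy process, a model that differs from (1) once scaling fails.

Our first goal is to settle the volatility part of the open problem. Theorem 1 gives a uniform error bound for an estimator that uses no information about $L$, with constants that are the same for all Lévy processes. It needs no symmetry, moments, density or scaling limit. The volatility may be random and depend on $L$, provided that $\log\sigma$ lies in a known Hölder ball. Theorem 2 shows that the resulting rates are sharp over three classes of drivers. In particular, replacing stability by a polynomial lower bound on the activity costs a factor $(\log n)^2$ in the effective sample size in the worst case, and no more.

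Our second goal is a linear representation. Theorem 3 provides one for a smoothed version of the local quantile, for smooth deterministic $\sigma$. In the stable case with $b_n\asymp n^{-1/5}$, its remainder is $n^{-4/5}\log n$, whereas (2) is $n^{-3/5}(\log n)^{3/4}$. We do not estimate an activity index, and as in Zhao and Wu (2009) the model has no separate drift term.

Section 2 defines the effective sample size. Section 3 presents the estimator and its rates, and Section 4 the representation. All proofs are in Section 5.

## 2. General Lévy processes

Let $L$ be a Lévy process with respect to a filtration, and let $\sigma$ be positive, continuous and adapted. Write $\mathbb E\,e^{\mathrm iuL_t}=e^{-t\psi(u)}$, where for any truncation level $r>0$
$$\psi(u)=-\mathrm i\gamma_ru+\frac{Au^2}2+\int\big(1-e^{\mathrm iuy}+\mathrm iuy\mathbf 1_{|y|\le r}\big)\nu(\mathrm dy).$$
Following Pruitt (1981), we measure the activity at scale $r$ by
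$$h(r)=\frac A{r^2}+\int\Big(1\wedge\frac{y^2}{r^2}\Big)\nu(\mathrm dy).$$

Put $\xi=L_{1/n}$ and fix $p=10^{-3}$. Define
$$q_n=\inf\{x\ge0:\mathbb P(|\xi|>x)\le p\},\qquad r_n=q_n/p,\qquad G(v)=p\wedge\mathbb P(|\xi|>e^v),$$
$$Q_n(u)=\sup_{v\in\mathbb R}[G(v)-G(v+u)],\qquad N_n=nQ_n(1)^2.\tag{3}$$
Thus $Q_n$ is the concentration function of the upper part of the law of $\log|\xi|$. It is nondecreasing and subadditive. We call $N_n$ the effective sample size. Clearly $N_n\le n$.

**Proposition 1.** *Fix $L$. In each case below, the bound holds for some $c>0$ and all large $n$.*

(a) *If $\log(|L_{1/n}|/a_n)=O_{\mathrm p}(1)$ for some constants $a_n>0$, then $N_n\ge cn$.*

(b) *If $\liminf_{r\downarrow0}r^\alpha h(r)>0$ for some $\alpha>0$, then $N_n\ge cn/(\log n)^2$.*

(c) *If $\liminf_{r\downarrow0}h(r)/\log^\kappa(1/r)>0$ for some $\kappa>0$, then $N_n\ge cn^{1-2/\kappa}$.*

Case (a) applies whenever $L_{1/n}/a_n$ has a limit law with no atom at zero. It therefore covers symmetric stable and locally stable processes, and all processes with $A>0$. Cases (b) and (c) ask for no regularity of $\nu$.

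We end this section with notation. Let
$$\theta=\log\sigma,\qquad Y_i=X_{t_i}-X_{t_{i-1}},\qquad V_i=\log|Y_i|,\qquad \xi_i=L_{t_i}-L_{t_{i-1}},$$
with $\log0=-\infty$. For $\beta,M>0$ and $k=\lceil\beta\rceil-1$, let $\Sigma(\beta,M)$ be the set of $f$ on $[0,1]$ such that $f,\dots,f^{(k)}$ are bounded by $M$ and $|f^{(k)}(s)-f^{(k)}(t)|\le M|s-t|^{\beta-k}$. The letters $c,C$ denote positive constants that may change from line to line.

The pairs $(\sigma,L)$ and $(c\sigma,L/c)$ generate the same $X$, so only ratios $\sigma(t)/\sigma(s)$ can be estimated. Our loss is accordingly $\operatorname{osc}(\hat\theta-\theta)$, where $\operatorname{osc}f=\sup f-\inf f$.

## 3. Estimating σ: comparing tails across windows

We begin with the idea. If $Y_i$ were equal to $\sigma(t_{i-1})\xi_i$, the residuals $V_i-\theta(t_{i-1})$ would be identically distributed. A wrong candidate $f$ shifts the residuals in one window relative to another, and $Q_n$ measures how visible such a shift is.

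The difficulty is that $Y_i/\xi_i$ need not be close to $\sigma(t_{i-1})$. Suppose that $L$ is the difference of two independent Poisson processes of rate $n$. In a positive fraction of the sampling intervals there are exactly two jumps, at times $u$ and $u'$, which cancel. Then $\xi_i=0$, while $Y_i=\sigma(u)-\sigma(u')$. Such cancellations are not rare enough to be ignored. We show instead that, in the upper tail, their effect is a small fraction of the signal $Q_n$, whatever $L$ is. This is the reason for the truncation at $p$.

### 3.1. The estimator and its uniform rate

Let
$$\varepsilon_n=2Mn^{-(\beta\wedge1)},\qquad \ell_n=5\log n,\qquad \delta_n=24\ell_n^2\varepsilon_n/p.\tag{4}$$
For a function $f$ and a nonempty set $I\subset\{1,\dots,n\}$ of consecutive integers, put
$$F_{I,f}(v)=p\wedge\frac1{|I|}\sum_{i\in I}\mathbf 1_{V_i-f(t_{i-1})>v},\qquad \tau_I=\Big(\frac{2\log n}{|I|}\Big)^{1/2}.$$
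Define
$$D(f)=\max_{I,I'}\sup_{v\in\mathbb R}\big[F_{I,f}(v+4\delta_n)-F_{I',f}(v)-\tau_I-\tau_{I'}\big].\tag{5}$$
Fix a finite subset of $\Sigma(\beta,M)$ that is a $\delta_n$-net in the uniform norm. Let $\hat\theta$ be the first minimizer of $D$ in this net.

Checking residuals on all intervals at once is an idea from nonparametric regression; see Davies and Kovac (2001), Dümbgen and Spokoiny (2001) and Davies et al. (2009). Dümbgen and Johns (2004) and Rohde (2008) give versions based on signs and ranks. Criterion (5) compares two windows because no reference distribution is available.

**Theorem 1.** *Let $\beta,M>0$. There are $C$ and $n_0$, depending only on $\beta$ and $M$, such that for every $n\ge n_0$, every Lévy process $L$ and every positive continuous adapted $\sigma$,*
$$\mathbb P\Big\{\theta\in\Sigma(\beta,M),\ \operatorname{osc}(\hat\theta-\theta)>C\Big(\frac{\log n}{N_n}\Big)^{\beta/(2\beta+1)}\Big\}\le\frac6{n^2}.\tag{6}$$

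For symmetric stable $L$ and $\beta=2$, the rate is $(\log n/n)^{2/5}$. This is the rate of Theorem 2(i) of Zhao and Wu (2009) at the best bandwidth, here obtained for ratios with two derivatives and without the index. Since $\beta$ may be small and $\sigma$ may depend on $L$, the theorem also covers continuous stochastic volatility with leverage, including rough volatility.

The estimator is meant to establish what is attainable. We have not optimized the constants or addressed its computation.

### 3.2. Sharpness of the rates

For a given $L$, say that a sequence $N=N(n)$ is a *barrier* if, for some $c>0$,
$$\inf_{\tilde\theta}\sup_{\theta\in\Sigma(\beta,M)}\mathbb P\Big\{\operatorname{osc}(\tilde\theta-\theta)\ge c\Big(\frac{\log n}N\Big)^{\beta/(2\beta+1)}\Big\}\to1.\tag{7}$$
Here $\theta$ is deterministic, and the infimum is over all estimators, including those that use the law of $L$.

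**Theorem 2.** *Let $\beta,M>0$, $\alpha\in(0,2)$ and $\kappa>0$.*

(a) *For symmetric $\alpha$-stable $L$, $N=n$ is a barrier.*

(b) *There is a symmetric $L$ with $\liminf_{r\downarrow0}r^\alpha h(r)>0$ for which $N=n/(\log n)^2$ is a barrier along a subsequence.*

(c) *There is a symmetric $L$ with $h(r)\asymp\log^\kappa(1/r)$ as $r\downarrow0$ and the following property. If $\kappa>2$, then $N=n^{1-2/\kappa}$ is a barrier. If $\kappa<2$, then no estimator is consistent at every $\theta\in\Sigma(\beta,M)$.*

The three parts match the three parts of Proposition 1. Part (a) is the familiar regression rate. The failure for $\kappa<2$ is akin to the quasi-invariance of the gamma process under multiplication (Tsilevich et al., 2001). We do not decide the case $\kappa=2$, and we do not claim that (6) is sharp for each individual $L$.

## 4. A uniform Bahadur–Kiefer type representation

Linearizing a sample median requires a positive density at the median, which $|\xi|$ need not have. We therefore replace the indicator by the logistic function $\Lambda(v)=1/(1+e^{-2v})$, with $\Lambda(-\infty)=0$. It satisfies
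$$|\Lambda^{(k)}|\le C_k\Lambda'\quad(k\ge1),\qquad \Lambda'(v+y)\le e^{2|y|}\Lambda'(v),\tag{8}$$
and these inequalities take the place of assumptions on a density. The result is an M-estimator of scale in the sense of Huber (1981). That smoothing reduces Bahadur remainders is known in quantile regression; see Fernandes et al. (2021).

Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$. Put $\psi_K=\int u^2K(u)\,\mathrm du/2$ and $\varphi_K=\int K^2$. Let the weights $w_i(t)$ be proportional to $K((t_{i-1}-t)/b_n)$ and sum to one. For a level $\varpi_n\in(0,\mathbb P(\xi\ne0))$, define $\hat s(t)>0$ and its population counterpart $x_n>0$ by
$$\sum_{i=1}^nw_i(t)\frac{Y_i^2}{Y_i^2+\hat s(t)^2}=\varpi_n,\qquad \mathbb E\frac{\xi^2}{\xi^2+x_n^2}=\varpi_n.\tag{9}$$
Set $\hat s(t)=1$ if the first equation has no solution. With $\delta_n=O((\log n)^2/n)$ given by (4) for $\beta=4$, put
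$$\Gamma(y)=\mathbb E\Lambda\big(\log(|\xi|/x_n)+y\big),\qquad d_n=\Gamma'(0),$$
$$\omega_n=\frac1n\sup_{y>r_n}\nu\{z:y\le|z|\le e^{\delta_n}y\},\qquad \chi_n=\delta_n\Big(1+\frac{q_n}{x_n}\Big)+\omega_n.$$
The term $\omega_n$ accounts for cancelling jumps.

**Theorem 3.** *Let $L$ be any Lévy process and let $\theta\in\Sigma(4,M)$ be deterministic. Assume that*
$$e_n:=b_n^2+\frac1{d_n}\Big[\Big(\frac{\log n}{nb_n}\Big)^{1/2}+\chi_n\Big]\to0.$$
*Then the following hold uniformly over $t\in[b_n,1-b_n]$.*

(i) $\log[\hat s(t)/(x_n\sigma(t))]=O_{\mathrm p}(e_n)$.

(ii) *We have*
$$\log\frac{\hat s(t)}{x_n\sigma(t)}=\frac{\Xi_n(t)}{d_n}+b_n^2\psi_K\rho_n(t)+O_{\mathrm p}(R_n),\tag{10}$$
*where $\rho_n(t)=\theta''(t)+\Gamma''(0)\theta'(t)^2/d_n$,*
$$\Xi_n(t)=\sum_{i=1}^nw_i(t)\Big\{\frac{Y_i^2}{Y_i^2+x_n^2\sigma(t)^2}-\mathbb E\frac{Y_i^2}{Y_i^2+x_n^2\sigma(t)^2}\Big\},\qquad R_n=b_n^4+\frac{\log n}{nb_nd_n^2}+\frac{\chi_n}{d_n}.$$

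We now evaluate these quantities for a fixed $L$. Suppose that $\nu$ has a density on $0<|y|\le1$ bounded by $Ch(|y|)/|y|$. This holds, for example, if $\nu$ has a density that is nonincreasing in $|y|$ on each half-line. Since $h(y)\le n$ for $y>r_n$ by Lemma 1 below, we then have $\omega_n=O(\delta_n)$.

If in addition $L$ is as in Proposition 1(a), any fixed level in $(0,1)$ gives $x_n\asymp a_n$, $q_n=O(a_n)$ and $d_n\ge c$. Hence
$$R_n=O\Big(b_n^4+\frac{\log n}{nb_n}+\frac{(\log n)^2}n\Big),$$
which is $O(n^{-4/5}\log n)$ for $b_n\asymp n^{-1/5}$. For a known symmetric $\alpha$-stable law, $x_n=n^{-1/\alpha}x_1$ is known, and $\hat s(t)/x_n$ estimates $\sigma(t)$ itself. The improvement over (2) concerns the smoothed estimator, not the median.

Outside case (a), a good level still exists whenever $N_n>0$. Choose $v$ with $G(v)-G(v+1)\ge Q_n(1)/2$ and take the level for which $x_n=e^v$. Then $q_n\le ex_n$ and $nd_n^2\ge cN_n$. This level depends on $L$, whereas Theorem 1 requires no such choice.

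**Corollary 1.** *Under the conditions of Theorem 3, let $v_n=\varpi_n(1-\varpi_n)-d_n/2$. If $\liminf v_n>0$ and $(nb_n)^{1/2}d_nR_n\to0$, then for each $t\in(0,1)$,*
$$d_n\Big(\frac{nb_n}{\varphi_Kv_n}\Big)^{1/2}\Big[\log\frac{\hat s(t)}{x_n\sigma(t)}-b_n^2\psi_K\rho_n(t)\Big]\Rightarrow N(0,1).$$

## 5. Proofs

We drop the index $n$ from $q_n,r_n,\varepsilon_n,\ell_n,\delta_n$ and $Q_n$. Throughout, $n\ge3$ is so large that $\varepsilon\le1/18$ and $\delta\le1$.

### 5.1. Proofs of Proposition 1 and Theorem 1

**Lemma 1.** *If $s>0$ and $s\ge r$, then $h(s)\le42pn$ and $|\gamma_s|\le ns$.*

**Proof.** For $|u|\le1/s$ we have $|1-\mathbb Ee^{\mathrm iu\xi}|\le q/s+2p\le3p$. Since $\psi$ is continuous and $\psi(0)=0$, it follows that $|\psi(u)|\le6pn$ for these $u$. The inequality $1-(\sin z)/z\ge(1\wedge z^2)/7$ gives
$$h(s)\le7s\int_0^{1/s}\operatorname{Re}\psi(u)\,\mathrm du\le42pn.$$
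Also $|\sin z-z\mathbf 1_{|z|\le1}|\le1\wedge z^2$, so $|\gamma_s|/s\le|\operatorname{Im}\psi(1/s)|+h(s)\le48pn$. ◇

**Proof of Proposition 1.** In case (a), there is $R$ such that $G(\log a_n-R)=p$ and $G(\log a_n+R)\le p/2$ for large $n$. Hence $p/2\le\lceil2R\rceil Q(1)$.

In cases (b) and (c), Lemma 1 gives $q>0$ and $h(r)\le n$. So $\log(2/q)$ is at most $C\log n$ and $Cn^{1/\kappa}$, respectively. For large $n$ we have $G(0)\le p/2$, while $G(\log(q/2))=p$. Thus $p/2\le\lceil\log(2/q)\rceil Q(1)$. ◇

Let $L^{(r)}$ be $L$ with its jumps of absolute size greater than $r$ removed. If $r=0$, Lemma 1 shows that $L$ is compound Poisson with rate at most $42pn$, so that $L^{(0)}=0$. In all cases
$$\xi=S+J_1+\dots+J_\Pi,\qquad S=L^{(r)}_{1/n}.$$
Here $\Pi$ is Poisson with mean $\lambda=\nu\{|y|>r\}/n\le0.042$, the jumps $J_k$ are iid, and $S,\Pi,J_1,J_2,\dots$ are independent. Put
$$W=r\ell+\sum_{k\le\Pi}|J_k|,\qquad \xi^\pm=|\xi|\pm\varepsilon W.$$
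Define $\xi_i^\pm$ in the same way on $(t_{i-1},t_i]$. The pairs $(\xi_i^-,\xi_i^+)$ are iid and do not involve $\sigma$.

**Lemma 2.** *We have $\mathbb P(|S|>r\ell)\le2n^{-3}$. Moreover, outside an event of probability at most $2n^{-2}$, $\theta\in\Sigma(\beta,M)$ implies*
$$\xi_i^-\le|Y_i|/\sigma(t_{i-1})\le\xi_i^+,\qquad 1\le i\le n.\tag{11}$$

**Proof.** Let $g$ be predictable with $|g|\le1$. We claim that
$$\mathbb P\Big\{\Big|\int_{t_{i-1}}^{t_i}g\,\mathrm dL^{(r)}\Big|>r\ell\Big\}\le2n^{-3}.\tag{12}$$
This is trivial if $r=0$. Otherwise $B_t=L_t^{(r)}-\gamma_rt$ is a martingale with jumps bounded by $r$. Since $e^z-1-z\le z^2$ for $|z|\le1$, the exponential compensator of $\pm r^{-1}\int g\,\mathrm dB$ over the interval is at most $h(r)/n\le1$. Hence $\mathbb E\exp(\pm r^{-1}\int g\,\mathrm dB)\le e$, and $|\int g\,\mathrm dB|\le r(1+3\log n)$ with probability at least $1-2n^{-3}$. The drift contributes at most $r$ by Lemma 1. This proves (12), and $g=1$ gives the first assertion.

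Next take $g(s)=\varepsilon^{-1}[\sigma(s)/\sigma(t_{i-1})-1]$, truncated to $[-1,1]$. On $\{\theta\in\Sigma(\beta,M)\}$ the truncation is inactive. By the local property of stochastic integrals, $Y_i/\sigma(t_{i-1})-\xi_i=\varepsilon\int_{t_{i-1}}^{t_i}g\,\mathrm dL$ almost surely on this event. Apply (12) to $L^{(r)}$, bound the large jumps pathwise, and take a union over $i$. ◇

The next lemma controls cancellation. When large jumps nearly cancel, the largest must fall in a narrow window determined by the others. The probability of such a window can be read off from the increments that contain exactly one large jump.

**Lemma 3.** *For $x>0$ let $\mathcal A_x=\{\,||\xi|-x|\le\varepsilon W,\ W\ge\max(6r\ell^2,9x)\}$. Then*
$$\mathbb P(\mathcal A_x)\le\min\{Q(\delta)/8,\ \omega_n\}+3n^{-3},$$
*where $\omega_n$ is defined as in Section 4 with the present $\delta$.*

**Proof.** On $\mathcal A_x$ we have $W>r\ell$, so $\Pi\ge1$, and we may assume $\lambda>0$. Since $\mathbb P(\Pi>\ell)\le e^{-\ell}\mathbb Ee^\Pi\le n^{-3}$, Lemma 2 lets us restrict attention to $\{|S|\le r\ell,\ \Pi\le\ell\}$ at a cost of $3n^{-3}$.

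Let $J_j$ be a jump of largest absolute size, and let $W'=\sum_{k\ne j}|J_k|$. On $\mathcal A_x$ we have $|J_j|\le x+\varepsilon W+r\ell+W'$. Therefore
$$W\le2r\ell+x+\varepsilon W+2W'\le W/3+2W'.$$
It follows that $W\le3W'$, $\Pi\ge2$ and $W'\ge2r\ell^2$. Consequently
$$|J_j|\ge W'/\ell,\qquad |S+J_j|\ge W'/(2\ell)\ge r\ell\ge2q.$$
Moreover, $S+J_j$ lies within $3\varepsilon W'$ of one of the two points $\pm x-\sum_{k\ne j}J_k$. Since $12\ell\varepsilon\le\delta/2$, the variable $|S+J_j|$ lies in one of two intervals of the form $[a,ae^{\delta/2}]$, with $a>0$ and $a\ge2q$. These intervals are determined by the other jumps.

For such an interval $ae^{-\delta/2}\ge q$, so the truncation in $G$ is inactive on it. Restricting to $\{\Pi=1\}$ gives
$$\lambda e^{-\lambda}\,\mathbb P\{|S+J_1|\in[a,ae^{\delta/2}]\}\le\mathbb P\{|\xi|\in[a,ae^{\delta/2}]\}\le Q(\delta).$$
Now take a union over the value $k\ge2$ of $\Pi$ and over $j\le k$, conditioning each time on the other jumps. Since $\sum_{k\ge2}k\,\mathbb P(\Pi=k)=\lambda(1-e^{-\lambda})$, the total probability is at most
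$$\lambda(1-e^{-\lambda})\,\frac{2Q(\delta)}{\lambda e^{-\lambda}}=2(e^\lambda-1)Q(\delta)\le Q(\delta)/8.$$

For the other bound, condition on $S$ as well. Then $|J_j|$ lies in one of two given intervals $[a,ae^\delta]$ with $a>r$, each of probability at most $\omega_n/\lambda$. The total is at most $2(1-e^{-\lambda})\omega_n\le\omega_n$. ◇

**Lemma 4.** *Let $G^\pm(v)=p\wedge\mathbb P(\xi^\pm>e^v)$ and $\eta=Q(\delta)/8+3n^{-3}$. For all $v\in\mathbb R$,*
$$G^+(v+\delta)-\eta\le G(v)\le G^-(v-\delta)+\eta.$$

**Proof.** First let $x=e^v\ge q/2$. Each of the events $\{|\xi|\le x,\ \xi^+>e^\delta x\}$ and $\{|\xi|>x,\ \xi^-\le e^{-\delta}x\}$ implies
$$||\xi|-x|+\delta x/2\le\varepsilon W.$$
By (4), this gives $W\ge12\ell^2x/p\ge\max(6r\ell^2,9x)$. Both events are therefore contained in $\mathcal A_x$, and Lemma 3 applies.

If $e^v<q/2$, then $G(v)=p=G(\log(q/2))$. The first inequality is then trivial. The second follows from the case $x=q/2$ because $G^-$ is nonincreasing. ◇

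**Proof of Theorem 1.** By Massart (1990), the empirical distribution function of $k$ iid real variables is within $\tau$ of the true one, uniformly, with probability at least $1-2e^{-2k\tau^2}$. Apply this with $\tau=\tau_I$ to $(\xi_i^+)_{i\in I}$ and to $(\xi_i^-)_{i\in I}$, for every $I$. The total failure probability is at most $4n^{-2}$. We work on the event where these bounds and (11) hold and $\theta\in\Sigma(\beta,M)$. The rest of the argument is deterministic.

By (11) and Lemma 4, for any $f$, $I$ and $a,v\in\mathbb R$,
$$\begin{aligned}
F_{I,f}(v)&\le G(v+a-\delta)+\eta+\tau_I&&\text{if }(f-\theta)(t_{i-1})\ge a\text{ for all }i\in I,\\
F_{I,f}(v)&\ge G(v+a+\delta)-\eta-\tau_I&&\text{if }(f-\theta)(t_{i-1})\le a\text{ for all }i\in I.
\end{aligned}\tag{13}$$
The net contains some $f_0$ with $|f_0-\theta|\le\delta$. Using (13) with $a=-\delta$ and $a=\delta$ gives $D(f_0)\le2\eta$. Hence $D(\hat\theta)\le2\eta$.

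Let $g=\hat\theta-\theta\in\Sigma(\beta,2M)$ and $H=\operatorname{osc}g\le4M$. If $H<24\delta$, the required bound holds because $N_n\le n$ and $\beta\wedge1>\beta/(2\beta+1)$. So assume $H\ge24\delta$.

We have $|g(s)-g(t)|\le H/4$ whenever $|s-t|\le cH^{1/\beta}$. For $\beta\le1$ this is immediate. For $\beta>1$, take a subinterval of $[0,1]$ of length $l=(H/4M)^{1/\beta}$ containing $t$. On it, $g$ is within $H$ of its Taylor polynomial at $t$, so this polynomial has oscillation at most $3H$. Markov's inequality for polynomials gives $|g'(t)|\le CH/l$, which proves the claim.

Take neighbourhoods of a minimizer and a maximizer of $g$, and note that $nH^{1/\beta}\ge c(\log n)^{2/\beta}$. For large $n$ we obtain $I$ and $I'$, each of size at least $cnH^{1/\beta}$, such that $g\le a:=\min g+H/4$ at the sampling times of $I$ and $g\ge a+H/2$ at those of $I'$. By (13),
$$D(\hat\theta)\ge Q(H/2-6\delta)-2\eta-2\tau_I-2\tau_{I'}.$$
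Since $H/2-6\delta\ge H/4\ge\delta$,
$$Q(H/4)\le4\eta+2\tau_I+2\tau_{I'}\le\tfrac12Q(H/4)+12n^{-3}+2\tau_I+2\tau_{I'}.$$
The cancellation term is absorbed by the left side, and we get $Q(H/4)^2\le C\log n/(nH^{1/\beta})$. Finally, subadditivity gives $Q(1)\le\lceil4/H\rceil Q(H/4)\le CH^{-1}Q(H/4)$. Hence $H^{2+1/\beta}N_n\le C\log n$, which is (6). ◇

### 5.2. Proof of Theorem 2

Let $m>0$ be a function on $\mathbb R$ with $\int(1\wedge e^{-2s})m(s)\,\mathrm ds<\infty$ and $\int m=\infty$. Put $\bar m(s)=\int_{-\infty}^sm$. Let $L$ be a Brownian motion subordinated to the driftless subordinator whose jumps $e^{-2s}$ arrive with intensity $m(s)\,\mathrm ds$. Then $L$ is symmetric and
$$h(x)\asymp\int\big(1\wedge e^{-2s}x^{-2}\big)m(s)\,\mathrm ds.\tag{14}$$
Write $\operatorname{Hel}(f_0,f_1)=\|\sqrt{f_0}-\sqrt{f_1}\|_2$ for the Hellinger distance.

**Lemma 5.** *Suppose that $\log m$ is Lipschitz. Suppose also that, for some $a\in(0,2)$ and some function $\zeta$,*
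$$|m'(s+x)|\le e^{ax}\zeta(s)\quad\text{for all }s\text{ and almost all }x\ge-1.\tag{15}$$
*Define*
$$\mathcal I_n=\int\frac{\zeta(s)^2}{m(s)}\,e^{-\bar m(s)/(4n)}\,\mathrm ds.$$
*If $\theta$ is deterministic and $|\theta|\le u\le1$, then the squared Hellinger distance between the laws of $Y_i$ under $\theta$ and under $0$ is at most $Cu^2\mathcal I_n/n$.*

**Proof.** The variable $Y_i$ has the law of $Z(\sum_ke^{-2s_k})^{1/2}$, where $Z$ is standard normal and $(s_k)$ is an independent Poisson process. The intensity of this process is
$$\mu_0(s)=m(s)/n\quad\text{under }0,\qquad \mu_1(s)=\int_{t_{i-1}}^{t_i}m(s+\theta(t))\,\mathrm dt\quad\text{under }\theta.$$
By (15),
$$|\mu_1-\mu_0|(s+x)\le Cue^{ax}\zeta(s)/n,\qquad x\ge0.\tag{16}$$
It suffices to bound the distance between the joint laws of $Y_i$ and the smallest point $s_k$.

The smallest point has density $g_j=\mu_je^{-\bar\mu_j}$, where $\bar\mu_j(s)=\int_{-\infty}^s\mu_j$. Since $\int(\mu_0+\mu_1)e^{-(\bar\mu_0+\bar\mu_1)/2}=2$,
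$$\operatorname{Hel}^2(g_0,g_1)=\int(\sqrt{\mu_1}-\sqrt{\mu_0})^2e^{-(\bar\mu_0+\bar\mu_1)/2}\le\int\frac{(\mu_1-\mu_0)^2}{\mu_0}e^{-\bar\mu_0/2}\le\frac{Cu^2\mathcal I_n}n.\tag{17}$$

Given that the smallest point is $s$, the variable $e^sY_i$ has the law of $Z(1+T)^{1/2}$. Here $T=\sum_ke^{-2x_k}$, and $(x_k)$ is Poisson on $(0,\infty)$ with intensity $\mu_j(s+x)$. For $z\in[0,1]$, let $f_z$ be the density of $Z(1+T)^{1/2}$ when the intensity is $[(1-z)\mu_0+z\mu_1](s+x)$. Let $\phi_v$ be the $N(0,v)$ density. Differentiating the characteristic function in $z$ and inverting, which its Gaussian factor permits, gives
$$\partial_zf_z=\int_0^\infty\mathbb E_z\big[\phi_{1+T+e^{-2x}}-\phi_{1+T}\big]\,(\mu_1-\mu_0)(s+x)\,\mathrm dx.$$
For $0\le b<1$,
$$\int\frac{(\phi_{v(1+b)}-\phi_v)^2}{\phi_v}=(1-b^2)^{-1/2}-1\le b^2(1-b^2)^{-1/2}.$$
We use this with $v=1+T$ and $b=e^{-2x}/v\le e^{-2x}$. Since $f_z=\mathbb E_z\phi_{1+T}$, the Cauchy–Schwarz and Minkowski inequalities, together with (16) and $a<2$, yield
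$$\|\partial_z\sqrt{f_z}\|_2\le\frac12\int_0^\infty\frac{e^{-2x}}{(1-e^{-4x})^{1/4}}\,|\mu_1-\mu_0|(s+x)\,\mathrm dx\le\frac{Cu\zeta(s)}n.$$
Thus $\operatorname{Hel}(f_0,f_1)\le Cu\zeta(s)/n$.

Because $\log m$ is Lipschitz, $m\le C\bar m$. Hence
$$\int g_0(s)\frac{u^2\zeta(s)^2}{n^2}\,\mathrm ds=\frac{u^2}n\int\frac{\zeta^2}m\Big(\frac mn\Big)^2e^{-\bar m/n}\le\frac{Cu^2\mathcal I_n}n.$$
Combining this with (17) by the triangle inequality completes the proof. ◇

**Lemma 6.** *In the setting of Lemma 5, suppose that $\mathcal I_n\le CN$ and $n^c\le N\le n$ along a sequence of values of $n$. Then (7) holds along that sequence. If $\mathcal I_n$ is bounded, no estimator is consistent on all of $\Sigma(\beta,M)$.*

**Proof.** We use disjoint bumps, as in Korostelev (1993). Let $\phi$ be smooth and supported in $(0,1)$, with $0\le\phi\le\max\phi=1$. Let $b\asymp(\log n/N)^{1/(2\beta+1)}$ be a multiple of $1/n$, and put $k=\lfloor1/b\rfloor$ and $u=c_0b^\beta$. For small $c_0$, the functions
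$$\theta_w(t)=u\sum_{j=1}^kw_j\phi(t/b-j+1),\qquad w\in\{0,1\}^k,$$
belong to $\Sigma(\beta,M)$. Any two of them differ by a function of oscillation at least $u$. So an estimator with loss below $u/2$ identifies $w$.

Give $w$ the uniform distribution. The pairs consisting of $w_j$ and the $nb$ increments in block $j$ are independent over $j$. By Lemma 5, the Hellinger affinity of the two possible laws of a block is at least $(1-Cu^2N/n)^{nb}\ge n^{-Cc_0^2}$. The Bayes error for $w_j$ is at least one quarter of the squared affinity (Tsybakov, 2009, Lemma 2.3). The probability of identifying $w$ is therefore at most $(1-n^{-2Cc_0^2}/4)^k$. Since $k$ exceeds a positive power of $n$ that does not depend on $c_0$, this tends to zero for small $c_0$.

If $\mathcal I_n$ is bounded, compare $\theta=0$ with $\theta=u\phi$ for a small fixed $u$. The affinity of the two samples is at least $(1-C/n)^n$, which stays away from zero. So there is no consistent test, and hence no estimator that is consistent at both. ◇

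**Proof of Theorem 2.** It remains to choose $m$ and bound $\mathcal I_n$.

*Part (a).* Take $m(s)=e^{\alpha s}$, which gives a symmetric $\alpha$-stable process. Then (15) holds with $a=\alpha$ and $\zeta=\alpha m$, and $\mathcal I_n=4\alpha^2n$.

*Part (c).* Take $m(s)=e^s$ for $s\le0$ and $m(s)=(1+s)^{\kappa-1}$ for $s>0$. By (14), $h(x)\asymp\log^\kappa(1/x)$ as $x\downarrow0$. Condition (15) holds with $a=1$, $\zeta(s)=Ce^s$ for $s\le0$, and $\zeta(s)=C(1+s)^{\kappa-2}$ for $s>0$. Therefore
$$\mathcal I_n\le C+C\int_1^\infty y^{\kappa-3}e^{-cy^\kappa/n}\,\mathrm dy.$$
This is $O(n^{1-2/\kappa})$ for $\kappa>2$ and $O(1)$ for $\kappa<2$.

*Part (b).* We add jumps to a stable process so that, at selected frequencies, $\log|\xi|$ is spread over a range of order $\log n$. Fix $a\in(\alpha,2)$ and $1/a<c_1<c_2<1/\alpha$. Let $n_{j+1}=2^{n_j}$ with $n_1$ large, and put
$$s_j=c_1\log n_j,\qquad l_j=(c_2-c_1)\log n_j.$$
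For $j\ge1$ define
$$m_j(s_j+y)=\frac{n_jy^3}{l_j^2(l_j-y)^2},\qquad 1\le y\le l_j-1.$$
Outside this interval, let $m_j$ equal its value at the nearer endpoint times $e^{-ad}$, where $d$ is the distance to that endpoint. Let $m_0(s)=e^{\alpha s}$ and $m=\sum_{j\ge0}m_j$. For $j\ge1$,
$$m_j(s)\le Cn_je^{a(s-s_j)}=Cn_j^{1-ac_1}e^{as}.\tag{18}$$
Hence $m(s)\le e^{\alpha s}+Ce^{as}$, and $m$ defines a Lévy process. Since $m\ge m_0$, it satisfies $h(x)\ge cx^{-\alpha}$. Each $\log m_j$ is Lipschitz with constant $5$, and therefore so is $\log m$.

Let $\zeta_0=Cm_0$. For $j\ge1$, let $\zeta_j=C[y^{-1}+(l_j-y)^{-1}]m_j$ on the central interval and $\zeta_j=Cm_j$ outside it. A move of length $x$ within the central interval changes $\zeta_j$ by a factor of at most $(1+x)^5$. So each pair $(m_j,\zeta_j)$ satisfies (15), with one constant $C$ for all $j$. Then $\zeta=\sum_j\zeta_j$ satisfies (15) for $m$, and $\zeta^2/m\le\sum_j\zeta_j^2/m_j$ by the Cauchy–Schwarz inequality.

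Fix $n=n_k$ and $l=l_k$. We bound the contribution of each $j$ to $\mathcal I_n$. For $s=s_k+lz$ in the central interval, $m_k(s)\,\mathrm ds=nz^3(1-z)^{-2}\,\mathrm dz$. It follows that
$$\frac{\bar m_k(s)}n\ge\frac1{8(1-z)}-\frac14.\tag{19}$$
In particular, $e^{-\bar m_k/(4n)}\le Ce^{-l/32}$ to the right of that interval.

- For $j=k$, the left tail contributes $O(n/l^4)$ and the right tail $O(nle^{-l/32})$. By (19), the central interval contributes at most
$$\frac{Cn}{l^2}\int_0^1\frac z{(1-z)^4}\exp\Big\{-\frac1{32(1-z)}\Big\}\mathrm dz=O(n/l^2).$$
- For $j=0$, the range $s\le s_k+l$ contributes $O(n^{\alpha c_2})$ and the rest $O(ne^{-l/32})$.
- The terms $1\le j<k$ contribute at most $C\sum_{1\le j<k}\int m_j\le C\sum_{1\le j<k}n_jl_j=O((\log n)^2)$.
- By (18), the terms $j>k$ contribute at most
$$C\sum_{j>k}n_j^{1-ac_1}\int e^{as}\exp\{-e^{\alpha s}/(4\alpha n)\}\,\mathrm ds\le Cn^{a/\alpha}\sum_{j>k}n_j^{1-ac_1}=O(1).$$

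Since $\alpha c_2<1$ and $l\asymp\log n$, we obtain $\mathcal I_n=O(n/(\log n)^2)$ along $(n_k)$. Lemma 6 now gives all three parts. ◇

### 5.3. Proofs of Theorem 3 and Corollary 1

**Lemma 7.** *Let $\theta\in\Sigma(4,M)$ be deterministic. Uniformly in $i$ and in $x'$ with $|\log(x'/x_n)|\le2M+1$,*
$$\mathbb E\Big|\Lambda\Big(\log\frac{|Y_i|}{\sigma(t_{i-1})x'}\Big)-\Lambda\Big(\log\frac{|\xi_i|}{x'}\Big)\Big|\le C\chi_n.$$

**Proof.** Let $R$ be independent of everything else, with $\mathbb P(R\le z)=\Lambda(\log(z/x'))$. Its density at $z$ is at most $\min(1/z,1/x')$. By Lemma 2, the expectation is at most $\mathbb P\{||\xi|-R|\le\varepsilon W\}+2n^{-2}$.

The event in this probability is contained in the union of $\mathcal A_R$, $\{||\xi|-R|\le6r\ell^2\varepsilon\}$ and $\{||\xi|-R|\le9\varepsilon R\}$. By Lemma 3 and the density bound, these have probabilities at most $\omega_n+3n^{-3}$, $\delta q/(2x')$ and $C\varepsilon$, respectively. ◇

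**Proof of Theorem 3.** Write $b=b_n$ and $\tau=[\log n/(nb)]^{1/2}$. Since $d_n\le1/2$ and $e_n\to0$, we have $\tau\to0$. All bounds below are uniform over $t\in[b,1-b]$ and $|y|\le1$. Define
$$\hat\Psi(t,y)=\sum_{i=1}^nw_i(t)\Lambda\big(V_i-\log x_n-\theta(t)-y\big),\qquad \Psi=\mathbb E\hat\Psi.$$
The first equation in (9) says that $\hat y(t)=\log[\hat s(t)/(x_n\sigma(t))]$ solves $\hat\Psi(t,y)=\varpi_n$.

We first expand the mean. By Lemma 7,
$$\Psi(t,y)=\sum_{i=1}^nw_i(t)\,\Gamma\big(\theta(t_{i-1})-\theta(t)-y\big)+O(\chi_n).$$
By (8), each derivative of $\Gamma$ is $O(d_n)$ on bounded sets. So the first three derivatives of $s\mapsto\Gamma(\theta(s)-\theta(t)-y)$, and the Lipschitz constant of the third, are $O(d_n)$. Since $K$ is Lipschitz,
$$\sum_iw_i(t)(t_{i-1}-t)^j=b^j\int u^jK(u)\,\mathrm du+O(1/n),\qquad j=1,2,3.$$
Expanding first in $s$ and then in $y$, and using the symmetry of $K$, we obtain
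$$\Psi(t,y)=\varpi_n-d_ny+d_nb^2\psi_K\rho_n(t)+O\big(d_ny^2+d_nb^4+\chi_n\big).\tag{20}$$

We next treat the fluctuation. The $Y_i$ are independent, $\Lambda$ and $\Lambda'$ are bounded, and $\sum_iw_i(t)^2\le C/(nb)$. Both $\hat\Psi-\Psi$ and its $y$-derivative are Lipschitz in $(t,y)$ with constant $O(1/b)$. Hoeffding's inequality on a grid of mesh $n^{-2}$ therefore shows that, with probability tending to one, both are uniformly bounded by $C\tau$. On this event,
$$\hat\Psi(t,y)-\Psi(t,y)=\Xi_n(t)+O(\tau|y|),\qquad |\Xi_n(t)|\le C\tau.\tag{21}$$

By (20) and (21), for a large constant $C'$ and large $n$,
$$\hat\Psi(t,C'e_n)<\varpi_n<\hat\Psi(t,-C'e_n).$$
The function $\hat\Psi(t,\cdot)$ is then continuous and strictly decreasing. So the root exists, is unique, and satisfies $|\hat y(t)|\le C'e_n$. This proves (i).

Substituting $y=\hat y(t)$ in (20) and (21) and dividing by $d_n$ gives (10), with an error $O(e_n^2+\chi_n/d_n)=O(R_n)$. This proves (ii). ◇

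**Proof of Corollary 1.** Since $\Lambda'=2\Lambda(1-\Lambda)$, the variance of $\Lambda(\log(|\xi|/x_n))$ equals $v_n$. When $w_i(t)>0$, Lemma 7 shows that $Y_i^2/(Y_i^2+x_n^2\sigma(t)^2)$ differs from $\Lambda(\log(|\xi_i|/x_n))$ by $O(\chi_n+b_n)=o(1)$ in $L^1$. Both variables are bounded, so the first has variance $v_n+o(1)$, uniformly in $i$.

Also $nb_n\sum_iw_i(t)^2\to\varphi_K$ and $\max_iw_i(t)=O(1/(nb_n))$. Lindeberg's theorem gives $[nb_n/(\varphi_Kv_n)]^{1/2}\,\Xi_n(t)\Rightarrow N(0,1)$, and (10) completes the proof. ◇
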